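# On the Additive Rademacher Complexity of Stochastic Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for spiking neural networks (SNNs) multiply the weight norms of all layers, and hence can grow exponentially with depth. This work shows that for SNNs with stochastic excitation the norms add instead. Suppose that the excitation probability has Hölder smoothness $\alpha\in(0,2)$. Let $A_\alpha$ be the $\ell_\alpha$ norm, over neurons and time steps, of the weight norm times the presynaptic activity. We prove that the Rademacher complexity on $n$ examples is at most a constant times $(A_\alpha/\sqrt n)^{\min\{\alpha,1\}}$, for every depth, every pattern of recurrent spike connections, and every bounded loss. The bound has no logarithmic factor, and a lower bound matches it for every profile of norms. We further establish that (1) feed-forward SNNs with Lipschitz excitation admit a width-free bound that is linear in depth and quadratic in the summed row norms, (2) weak excitation reduces the complexity by the $L$-th power of the excitation probability at depth $L$, and (3) an excitation function with a jump admits no dimension-free bound, but does admit a margin bound.

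*Key words:* Spiking Neural Network, Stochastic Spiking Neuron, Generalization Bound, Rademacher Complexity, Bernoulli Factory

## 1. Introduction

A stochastic spiking neuron integrates its inputs into a membrane potential and fires with a probability determined by that potential. Zhang et al. [1] proposed such a model to make the firing-reset mechanism adaptive, and their central result about it is a generalization bound. Consider an $L$-layer SNN with weight norms at most $C_l$ and input norm at most $C_X$. Theorem 11 of [1] states that

$$
\mathfrak R_n\le \frac{(C_n)^L C_X}{\sqrt n}\Big(\prod_{l\in[L]}C_l\Big)\,(p_{\max})^{(L+1)/2}, \tag{1}
$$

where $C_n$ is a constant and $p_{\max}$ plays the role of the retention probability in dropout [3].

The product in Eq. (1) has persisted. The recent bound of Zhang and Zhou [2] contains the $L$-th power of the weight norm, and the standard bounds for artificial neural networks contain products of matrix norms [4, 5]. The arguments known to us that avoid a product either count parameters [6, 7] or need noise of a special Gaussian form [8, 9, 10].

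This paper determines the worst-case norm dependence up to a constant. Let neuron $k$ have weight norm at most $B_k$ and presynaptic vectors of norm at most $R_k$. For a $\kappa$-Lipschitz excitation function, $T$ time steps, and membrane memory $\tau$, our bound reads

$$
\mathfrak R_n\le \frac{K\,\kappa\,\tau\,T}{\sqrt n}\sum_k B_kR_k \tag{2}
$$

with an absolute constant $K$. Each neuron contributes once, wherever it is placed in the network.

The paper makes four contributions.

- **An Additive Upper Bound.** Theorem 1 proves Eq. (2) and extends it to smoothness $\alpha<2$, where the sum becomes an $\ell_\alpha$ norm. At $\alpha=2$ it loses one logarithm.
- **A Matching Lower Bound.** Theorem 2 shows that the upper bound is optimal up to a constant for every $\alpha<2$. Proposition 1 shows that a logarithmic loss is unavoidable at $\alpha=2$.
- **Bounds for Deep Feed-forward SNNs.** Theorem 3 treats the architecture of Eq. (1).
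  - For large weights, exponential growth in depth is replaced by at most linear growth.
  - For weak excitation, the exponent $(L+1)/2$ is replaced by the optimal exponent $L$.
- **Discontinuous Excitation and Sparsity.** Proposition 2 shows that Eq. (1) cannot hold for the Heaviside-like rule of [1] without a further assumption. Theorem 4 supplies a margin bound for that rule, which also benefits from the spike sparsity observed on the sample.

Section 2 fixes notation, and Section 3 describes the model. Section 4 presents the bounds and compares them with earlier work. Section 5 concludes. All proofs are in the appendix.

## 2. Notations

We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $\operatorname{clip}(x;a,b)=\min\{\max\{x,a\},b\}$. The norm $\|\cdot\|$ is Euclidean. For a matrix with rows $\boldsymbol w_k$, put $\|\mathbf W\|_{2,\alpha}=(\sum_k\|\boldsymbol w_k\|^\alpha)^{1/\alpha}$, so that $\alpha=2$ gives the Frobenius norm.

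Let $0<\alpha\le2$, $\kappa>0$, and $\bar\alpha=\min\{\alpha,1\}$. A function $p:\mathbb R\to[0,1]$ is **$(\alpha,\kappa)$-smooth** if for all $u,v$,

$$
\begin{cases}
|p(u)-p(v)|\le\kappa^\alpha|u-v|^\alpha, & \text{when }\alpha\le1,\\
p\text{ is differentiable and }|p'(u)-p'(v)|\le\kappa^\alpha|u-v|^{\alpha-1}, & \text{when }\alpha>1.
\end{cases}
$$

For a class $\mathcal H$ and a sample $(\mathbf X_i,y_i)_{i\in[n]}$, the empirical Rademacher complexity is

$$
\widehat{\mathfrak R}_n(\mathcal H)=\frac1n\,\mathbb E_{\boldsymbol\epsilon}\sup_{h\in\mathcal H}\sum_{i=1}^n\epsilon_i\,h(\mathbf X_i,y_i),
$$

where the $\epsilon_i$ are independent uniform signs. Its mean over an i.i.d. sample is $\mathfrak R_n(\mathcal H)$.

## 3. Spiking Dynamics with Stochastic Excitation

**Integration and Firing.** We use the neuron of [1] in discrete time, with reset voltage $0$. The input is a sequence $\mathbf X=(\mathbf I(1),\dots,\mathbf I(T))$ of vectors. At each step, the neurons $k=1,\dots,N$ are updated in order by

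$$
\begin{aligned}
u_k(t)&=\beta\,(1-s_k(t-1))\,u_k(t-1)+\langle\boldsymbol w_k,\boldsymbol x_k(t)\rangle+b_k(t),\\
s_k(t)&\sim\operatorname{Bernoulli}\big(p(u_k(t))\big),
\end{aligned} \tag{3}
$$

starting from $u_k(0)=s_k(0)=0$. Here $\beta\in[0,1]$ is the leak factor. We put $\tau_t=1+\beta+\dots+\beta^{t-1}$ and $\tau=\tau_T$.

**Architecture.** The presynaptic vector $\boldsymbol x_k(t)$ and the frozen drive $b_k(t)$ are fixed functions of the input and of the spikes already generated. This covers layered networks, skip connections, delays, and self-connections carried by spikes. The drive may hold biases, untrained synapses, or an initialization. In the last case $\boldsymbol w_k$ is the displacement from initialization.

We impose $\|\boldsymbol w_k\|\le B_k$ and call a neuron *frozen* if $B_k=0$. Unless stated otherwise, $R_k>0$ bounds $\|\boldsymbol x_k(t)\|$ almost surely, for all admissible inputs and weights. For spike vectors, $R_k^2$ is a bound on the number of simultaneous presynaptic spikes.

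**Excitation Functions.** The following rules are taken from [1], with the linear one oriented to be increasing.

- The *linear* rule is $\operatorname{clip}(u/u_{\rm firing};0,1)$.
- The *exponential* rule is $\exp\big((u-u_{\rm firing})/(\sigma u^q)\big)$ on $(0,u_{\rm firing})$, extended by $0$ and $1$, where $\sigma,q>0$.
- The *Heaviside-like* rule equals the exponential rule for $u\ge u_\theta>0$ and vanishes below $u_\theta$. It jumps by some $p_\theta>0$.

The first two are Lipschitz, that is, $(1,\kappa)$-smooth for some $\kappa$.

**Loss Class.** The loss $\mathscr L\in[0,1]$ is any function of the spike raster and the example, for instance the 0-1 loss after an arbitrary decoder. Let $h_{\mathbf W}(\mathbf X,y)$ be its mean over the spike randomness, and let $\mathcal H$ be the class of these functions. The expected error $E(\mathbf W)$ and the empirical error $\widehat E(\mathbf W)$ are the population and sample means of $h_{\mathbf W}$. By [20, Theorem 3.3], with probability at least $1-\delta$, all admissible $\mathbf W$ satisfy

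$$
E(\mathbf W)\le\widehat E(\mathbf W)+2\,\mathfrak R_n(\mathcal H)+\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{4}
$$

## 4. Additive Generalization Bounds for Stochastic Spiking Neurons

### 4.1. Upper Bound

The governing quantity is

$$
A_\alpha=\kappa\Big(\sum_{t\in[T]}\tau_t^\alpha\Big)^{1/\alpha}\Big(\sum_{k\in[N]}(B_kR_k)^\alpha\Big)^{1/\alpha}.
$$

**Theorem 1.** *If $p$ is $(\alpha,\kappa)$-smooth, then every sample satisfies*

$$
\widehat{\mathfrak R}_n(\mathcal H)\le K_\alpha\Big(\frac{A_\alpha}{\sqrt n}\Big)^{\bar\alpha}.
$$

*For $\alpha<2$, the constant $K_\alpha$ depends only on $\alpha$. For $\alpha=2$, one may take $K_2=K\ln(4NT)$ with an absolute constant $K$.*

Theorem 1 involves no input dimension, no depth, and no Lipschitz constant of the loss. Its case $\alpha=1$ implies Eq. (2), and Eq. (4) turns it into a generalization bound.

**Key Ideas.** Call a pair $(k,t)$ a *gate*, and consider $m$ gates of unit norm. Approximating each gate to accuracy $1/m$ costs about $m^2$ bits per gate, or $m^3$ in total.

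We instead write $p$ exactly as a mixture. Its $j$-th component has weight $2^{-j}$ and sees the potential only through Gaussian noise of size about $2^{-j/\alpha}$. Each component is itself a firing probability, so nothing is amplified along the network. Stopping at $2^{-j}\approx1/m$ costs about $m^{2/\alpha}$ bits in expectation.

A signed remainder is left over. On average at most one gate in the whole network selects it, so an estimate exponential in the number of such gates is affordable. Appendix A carries this out.

### 4.2. Matching Lower Bound

**Theorem 2.** *For each $\alpha\in(0,2]$ and $\kappa>0$, there is a nondecreasing $(\alpha,\kappa)$-smooth $p$, equal to the linear rule when $\alpha=1$, with the following property. Take any $T,\beta,n$, any budgets $B_k\ge0$ and $R_k$ with $R_k^2\in\mathbb N^+$, and any assignment of these neurons to $L$ layers. Frozen neurons can be added to form an $(L+1)$-layer feed-forward SNN with one output neuron, such that for the 0-1 loss and some distribution of binary spike inputs,*

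$$
\mathfrak R_n(\mathcal H)\ge\frac1{128}\min\Big\{1,\frac{A_\alpha}{\sqrt n}\Big\}^{\bar\alpha}.
$$

Since $\mathfrak R_n\le1$, Theorems 1 and 2 determine the worst-case complexity for every $\alpha<2$. The dependence on each weight norm, each activity level, the leak, the duration, and the sample size is exact up to one constant depending on $\alpha$. The next statement shows that this range of $\alpha$ cannot be enlarged.

**Proposition 1.** *Let $\alpha=2$ and let $p$ be as in Theorem 2. For every $b\in\mathbb N^+$, there are an SNN with $N=8^{b+1}$ and $T=1$, and a sample of size $n=bN$, such that $\widehat{\mathfrak R}_n(\mathcal H)\ge\frac{\sqrt b}{32}\cdot\frac{A_2}{\sqrt n}$.*

Both lower bounds are proved in Appendix B.

### 4.3. Deep Feed-forward Architectures

We now take $L$ fully connected layers of widths $N_l$ and no frozen drive. Layer $l$ receives the spikes $\boldsymbol s^{l-1}(t)$, where $\boldsymbol s^0(t)=\mathbf I(t)$ has norm at most $C_X$. The loss sees only the example and the spikes of layer $L$. No bound on hidden activity is assumed.

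**Theorem 3.** *Let $p$ be $(\alpha,\kappa)$-smooth with $1\le\alpha\le2$, $p(0)=0$, and $p\le\bar p$, where $0<\bar p\le1$. Suppose that the row budgets of layer $l$ satisfy $\sum_k(B^l_k)^\alpha\le C_l^\alpha$. Define*

$$
\lambda_l=2\kappa\tau C_l,\qquad r_0=C_X,\qquad r_l^2=\min\{N_l\,\bar p,\ (\lambda_lr_{l-1})^\alpha\}.
$$

*(i) Every sample satisfies*

$$
\widehat{\mathfrak R}_n(\mathcal H)\le\frac{2K_\alpha}{\sqrt n}\Big(T\sum_{l\in[L]}(\lambda_lr_{l-1})^\alpha\Big)^{1/\alpha}.
$$

*(ii) If $\lambda_l\le1$ for all $l$, then with $S_0=TC_X^\alpha$,*

$$
\widehat{\mathfrak R}_n(\mathcal H)\le\frac{2K_\alpha\,S_0\,\big(L(L+S_0)\big)^{1/\alpha}}{\sqrt n}\prod_{l\in[L]}\lambda_l^\alpha .
$$

Part (i) removes the exponential growth of Eq. (1). Let $\lambda=\max_l\lambda_l$ and $\alpha<2$. Induction gives $r_l\le\max\{C_X,\lambda^{\alpha/(2-\alpha)}\}$ at every depth. In particular, the linear and exponential rules satisfy

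$$
\widehat{\mathfrak R}_n(\mathcal H)\le\frac{2K_1\,L\,T\,\lambda\max\{C_X,\lambda\}}{\sqrt n} \tag{5}
$$

for all widths. A product of norms can reappear only at $\alpha=2$, where the recursion gives $r_l\le C_X\lambda_1\cdots\lambda_l$. Even there it is capped by $\sqrt{N_l\bar p}$.

Part (ii) gives the exponential reduction sought in [1]. If $p=\bar p\,p_1$ with $p_1$ being $(\alpha,\kappa_1)$-smooth, then we may take $\kappa^\alpha=\bar p\,\kappa_1^\alpha$, and the bound is proportional to $\bar p^{\,L}$.

This exponent is optimal. With $T=1$ and $p(u)=\bar p\operatorname{clip}(u;0,1)$, a chain of $L$ neurons with unit input fires its last neuron with probability $\bar p^{\,L}$ for unit weights, and never for zero weights. Lemma 3 below then gives $\mathfrak R_n\ge\bar p^{\,L}/(4\sqrt n)$.

The row budgets need not be fixed in advance.

**Corollary 1.** *Let $N_L=1$, and replace the row budgets by the constraints $\|\mathbf W^l\|_{2,\alpha}\le C_l$. Then Theorem 3 holds with $(1+\ln N_l)^{1/\alpha}C_l$ in place of $C_l$. It also holds with $3C_l$ in place of $C_l$, if $\sqrt{8\sum_l\ln(2N_l)/n}$ is added to the bounds.*

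Appendix C proves both statements.

### 4.4. Discontinuous Excitation and Sparse Activity

Eq. (1) is stated in [1] for the Heaviside-like rule, with no dependence on the input dimension. When the network output is its spike train, the jump rules this out.

**Proposition 2.** *Take one neuron with the Heaviside-like rule, $T=1$, and $\|\boldsymbol w\|\le\sqrt2\,u_\theta$. For every $n$, there is a distribution of binary inputs of norm $\sqrt2$ for which the 0-1 loss has $\mathfrak R_n(\mathcal H)\ge p_\theta/4$.*

By Jensen's inequality, the same lower bound holds if the excitation noise is drawn with the sample rather than averaged. A valid bound is obtained by charging for the training runs that come near the jump.

**Theorem 4.** *Let $p:\mathbb R\to[0,1]$ be any Borel function, and let $1\le\alpha\le2$. Fix $(\alpha,\kappa)$-smooth functions $\tilde p$ and $\chi$ such that $\tilde p=p$ wherever $\chi<1$. Fix any numbers $R_k>0$, not necessarily bounds on the activity. Call a run irregular if $\chi(u_k(t))>0$ or $\|\boldsymbol x_k(t)\|>R_k$ for some $k,t$. Let $\widehat P(\mathbf W)$ be the probability of an irregular run, averaged over the sample. With probability at least $1-\delta$, all admissible $\mathbf W$ satisfy*

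$$
E(\mathbf W)\le\widehat E(\mathbf W)+\widehat P(\mathbf W)+\frac{4K_\alpha A_\alpha}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

For the Heaviside-like rule and a margin $\gamma>0$, let $\tilde p$ interpolate $p$ linearly on $I=[u_\theta-\gamma,u_\theta]$, and let $\chi(u)=(1-\operatorname{dist}(u,I)/\gamma)_+$. Theorem 4 then applies with $\alpha=1$, where $\kappa$ is the larger of $1/\gamma$ and the Lipschitz constant of the exponential rule. Deterministic threshold neurons are handled in the same way.

The numbers $R_k^2$ need only bound the spike counts of most training runs. This realizes the suggestion in [1] that sparsity should tighten the bound. The proofs are in Appendix D.

### 4.5. Discussions about Additive Bounds

**Earlier Generalization Bounds.** Eq. (1) builds on the dropout analysis of Gao and Zhou [3], which peels off one layer at a time. The bound of [2] models excitation by the linear map $u/u_{\rm firing}$, and it remains exponential in depth. Neuman et al. [21] bound covering numbers of deterministic single-spike networks.

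Fathollah Pour and Ashtiani [6, 7] showed that noise controls compositions through total variation. Their network bounds use added Gaussian noise and grow with the number of weights. Closest to Theorem 1 are the PAC-Bayes bounds for sign units with Gaussian weights [8, 9, 10], in which squared norms add. There the firing probability is a Gaussian distribution function by construction. The rules of Section 3 vanish on a half-line, so none of them is a Gaussian average of a firing probability.

**Origins of the Technique.** Writing a probability as a geometric mixture of simpler coins goes back to the Bernoulli factory of Keane and O'Brien [11]. Nested lower and upper approximations are used in [12, 14], and the link between smoothness and simulation cost is studied in [13]. Randomizing the level of precision is familiar from unbiased Monte Carlo methods [15]. Random descriptions of networks are used in [16].

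Lemma 1 is a truncated Gaussian version of these constructions. The step that, to our knowledge, is new is Lemma 2. It combines the PAC-Bayes argument of [8] on the coarse gates with vector contraction [17] on the few remaining ones. Proposition 1 is a bounded-norm analogue of the logarithmic factor for $k$-fold unions [18].

**Limitations.** The constants are large and have not been optimized. At $\alpha=2$, a gap between $\sqrt{\ln N}$ and $\ln N$ remains. Theorem 2 is a worst-case statement that uses frozen relays and many input channels, so counting parameters may do better for a particular small network.

The norm in Eq. (5) is the sum of the row norms, which can exceed the Frobenius norm by a factor $\sqrt{N_l}$. The theorems concern networks that are tested with the same excitation rule as in training. They do not cover trainable couplings between membrane potentials.

## 5. Conclusions

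Under stochastic excitation, the norm-based complexities of individual neurons add, and the smoothness of the excitation function decides in which $\ell_\alpha$ norm they add. For every $\alpha<2$, this rule is exact up to a constant. In feed-forward SNNs with Lipschitz excitation, it gives at most linear growth in depth for large weights and exponential decay for weak excitation. The exact logarithmic factor at $\alpha=2$ is left open.

# Appendix

We use three standard facts.

**(F1) Vector contraction** [17]. Let $\Phi_1,\dots,\Phi_n:\mathbb R^k\to\mathbb R$ be $M$-Lipschitz, and let $\mathcal Y$ be a bounded set of tuples $(\boldsymbol y_1,\dots,\boldsymbol y_n)$ of vectors in $\mathbb R^k$. With independent signs $\epsilon_{ig}$,

$$
\mathbb E\sup_{\mathcal Y}\sum_i\epsilon_i\Phi_i(\boldsymbol y_i)\le\sqrt2\,M\,\mathbb E\sup_{\mathcal Y}\sum_{i,g}\epsilon_{ig}y_{ig}.
$$

**(F2) Bounded differences** [19, Chapter 6]. If flipping one of $n$ independent signs changes $Z$ by at most $2M$, then $\mathbb E e^{\eta(Z-\mathbb EZ)}\le e^{\eta^2nM^2/2}$ for all $\eta>0$.

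**(F3) Change of measure** [19, Chapter 4]. For probability measures $\rho,\rho_0$ and bounded $F$, we have $\mathbb E_\rho F\le\operatorname{KL}(\rho\|\rho_0)+\ln\mathbb E_{\rho_0}e^F$.

Throughout, $\xi$ is a standard Gaussian variable and $\mathcal G_\sigma f(u)=\mathbb Ef(u+\sigma\xi)$. For bounded $f$ and $\sigma>0$, the function $\mathcal G_\sigma f$ is Lipschitz with constant $\|f\|_\infty/\sigma$.

## A. Full Proof for Theorem 1

The first lemma decomposes a single excitation function.

**Lemma 1.** *Let $p$ be $(\alpha,1)$-smooth and let $J\ge0$ be an integer. Put*

$$
\pi_j=2^{-j},\qquad \sigma_j=\frac{(\pi_j/24)^{1/\alpha}}{4\sqrt{J-j+1}}\qquad(0\le j\le J).
$$

*There are continuous functions $d_1,\dots,d_J:\mathbb R\to[0,1]$ and $r:\mathbb R\to[-1,2]$ such that*

$$
p=\sum_{j=1}^J\pi_j\,\mathcal G_{\sigma_j}d_j+\pi_J\,r
\qquad\text{and}\qquad
|r(u)-r(v)|\le4\Big(\frac{|u-v|}{\sigma_J}\Big)^{\bar\alpha}.
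$$

*Proof.* Let $q_j=\operatorname{clip}(p-\pi_j/2;\,0,\,1-\pi_j)$. Then $q_0=0$ and $0\le p-q_j\le\pi_j$. For $j\ge1$, define

$$
\Delta_j(u,v)=q_j(u)-\tfrac12\big(q_{j-1}(u+v)+q_{j-1}(u-v)\big).
$$

**Step 1: small displacements.** We claim that

$$
0\le\Delta_j(u,v)\le\pi_j\qquad\text{whenever }|v|^\alpha\le\pi_j/12. \tag{6}
$$

Replacing $p$ by $1-p$ replaces $q_j$ by $1-\pi_j-q_j$, and hence $\Delta_j$ by $\pi_j-\Delta_j$. So only the left inequality needs proof. Since $q_{j-1}\le1-\pi_j$ and $q_{j-1}\le(p-\pi_j)_+$, it is enough to show

$$
\tfrac12\big[(p(u+v)-\pi_j)_++(p(u-v)-\pi_j)_+\big]\le(p(u)-\pi_j/2)_+ . \tag{7}
$$

For $\alpha\le1$, this follows from $p(u\pm v)\le p(u)+\pi_j/12$.

For $\alpha>1$, we have $|p(u+w)-p(u)-p'(u)w|\le|w|^\alpha$ for all $w$. Write $P=p(u)$, $D=|p'(u)v|$, and $e=|v|^\alpha$. Nonnegativity of $p$ at $u\pm2v$ gives $D\le P/2+2e$. With $x=P+e-\pi_j$, the left side of Eq. (7) is at most

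$$
\tfrac12[(x+D)_++(x-D)_+]=\max\{0,\ (x+D)/2,\ x\}.
$$

Here $x\le P-\pi_j/2$, and

$$
(x+D)/2\le\tfrac34P+\tfrac32e-\tfrac12\pi_j\le\tfrac34(P-\pi_j/2).
$$

This proves Eq. (6).

**Step 2: large displacements.** For every $\alpha\in(0,2]$, we have $|p(u)-\frac12(p(u+v)+p(u-v))|\le|v|^\alpha$. Hence $-|v|^\alpha-\pi_j\le\Delta_j\le|v|^\alpha+2\pi_j$. Together with Eq. (6), this gives

$$
\operatorname{dist}\big(\Delta_j(u,v),[0,\pi_j]\big)\le13\,|v|^\alpha\,\mathbf 1\{|v|^\alpha>\pi_j/12\}. \tag{8}
$$

**Step 3: the components.** For $1\le j\le J$, we have $\sigma_j/\sigma_{j-1}\le2^{-1/\alpha}\sqrt2\le1$. Put $t_j=(\sigma_{j-1}^2-\sigma_j^2)^{1/2}$ and

$$
f_j=q_j-\mathcal G_{t_j}q_{j-1}=\mathbb E\,\Delta_j(\cdot,t_j\xi),\qquad
d_j=\operatorname{clip}(f_j/\pi_j;0,1),\qquad e_j=f_j-\pi_jd_j .
$$

Let $\zeta=4\sqrt{J-j+2}$, so that $|t_j\xi|^\alpha\le(\pi_j/12)(|\xi|/\zeta)^\alpha$. Distance to an interval is convex, and the Cauchy–Schwarz inequality gives $\mathbb E[\xi^2\mathbf 1\{|\xi|>\zeta\}]\le\sqrt6\,e^{-\zeta^2/4}$. Eq. (8) therefore yields

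$$
\|e_j\|_\infty\le\frac{13\pi_j}{12\zeta^2}\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|>\zeta\}\big]\le\pi_j\,e^{-4(J-j+2)} .
$$

As $\pi_j=2^{J-j}\pi_J$, we obtain $\sum_j\|e_j\|_\infty\le\pi_J/2$.

**Step 4: the remainder.** The sum $\sum_{j=1}^J\mathcal G_{\sigma_j}f_j$ telescopes to $\mathcal G_{\sigma_J}q_J$. Thus the required identity holds with

$$
\pi_Jr=(p-\mathcal G_{\sigma_J}p)+\Big[\mathcal G_{\sigma_J}(p-q_J)+\sum_{j=1}^J\mathcal G_{\sigma_j}e_j\Big].
$$

The first term has absolute value at most $\sigma_J^\alpha\le\pi_J/24$. The bracket lies in $[-\pi_J/2,3\pi_J/2]$. Hence $-1\le r\le2$.

Write $w=|u-v|/\sigma_J$. Since $\sigma_j\ge\sigma_J$, the bracket changes between $u$ and $v$ by at most $3\pi_J\min\{1,w\}\le3\pi_Jw^{\bar\alpha}$. If $\alpha\le1$, the first term changes by at most $2|u-v|^\alpha$. If $\alpha>1$, its derivative $p'-\mathcal G_{\sigma_J}p'$ is bounded by $\sigma_J^{\alpha-1}$. In both cases its change is at most $2\sigma_J^\alpha w^{\bar\alpha}\le\pi_Jw^{\bar\alpha}$. $\square$

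We next abstract the network. For a real function $\varphi$, write $\varphi^{[1]}=\varphi$ and $\varphi^{[0]}=1-\varphi$. A **circuit** with $m$ gates on $n$ examples consists of the following data.

- Each gate $g$ has an $(\alpha,1)$-smooth function $p_g$ and a parameter vector with $\|\boldsymbol v_g\|\le a_g$.
- For $i\in[n]$ and $\boldsymbol s\in\{0,1\}^m$, there are numbers $c_{ig}(\boldsymbol s)$ and vectors $\boldsymbol z_{ig}(\boldsymbol s)$ of norm at most $1$. Both depend only on $s_1,\dots,s_{g-1}$.
- There are losses $\ell_i(\boldsymbol s)\in[0,1]$.

With $u_{ig}=c_{ig}(\boldsymbol s)+\langle\boldsymbol v_g,\boldsymbol z_{ig}(\boldsymbol s)\rangle$, the mean loss is

$$
h_i(\boldsymbol v)=\sum_{\boldsymbol s}\ell_i(\boldsymbol s)\prod_{g=1}^mp_g^{[s_g]}(u_{ig}). \tag{9}
$$

**Lemma 2.** *Let $A=(\sum_ga_g^\alpha)^{1/\alpha}$. Then*

$$
\frac1n\,\mathbb E\sup_{\boldsymbol v}\sum_i\epsilon_ih_i(\boldsymbol v)\le K_\alpha\Big(\frac A{\sqrt n}\Big)^{\bar\alpha},
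$$

*where $K_\alpha$ depends only on $\alpha$ if $\alpha<2$, and may be taken as $K\ln(2m)$ if $\alpha=2$.*

*Proof.* Put $\omega=A/\sqrt n$. The left side is at most $1$ and vanishes if $A=0$, so assume $0<\omega\le1$. Gates with $a_g=0$ are left unchanged throughout.

**Step 1: random levels.** For each gate with $a_g>0$, choose the integer $J_g\ge0$ with

$$
\tfrac12(a_g/A)^\alpha<2^{-J_g}\le(a_g/A)^\alpha .
$$

Lemma 1 provides $d_{g,j}$, $\sigma_{g,j}$, and $r_g$. Write $\sigma_g^*=\sigma_{g,J_g}$ and $\Lambda=4\cdot48^{1/\alpha}$. Then

$$
\sum_g2^{-J_g}\le1\qquad\text{and}\qquad a_g/\sigma_g^*\le\Lambda A. \tag{10}
$$

Independently for each such gate, draw a level $j_g$. It equals $j\in[J_g]$ with probability $2^{-j}$, and the symbol $*$ with probability $2^{-J_g}$. Call the gate *coarse* in the first case and *fine* in the second.

Define $h_i^{\boldsymbol j}$ by Eq. (9), with $p_g$ replaced by $\mathcal G_{\sigma_{g,j_g}}d_{g,j_g}$ at coarse gates and by $r_g$ at fine gates. The map $\varphi\mapsto\varphi^{[s]}$ is affine, and each gate occurs once in the product. Hence

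$$
h_i(\boldsymbol v)=\mathbb E_{\boldsymbol j}\,h_i^{\boldsymbol j}(\boldsymbol v).
$$

The law of $\boldsymbol j$ does not depend on $\boldsymbol v$. It therefore suffices to bound the complexity for fixed $\boldsymbol j$ and then average. Let $F$ be the set of fine gates, and let $k=|F|$.

**Step 2: coarse gates as noisy weights.** For a coarse gate, abbreviate $\sigma=\sigma_{g,j_g}$ and draw $\boldsymbol\theta_g\sim\mathcal N(\boldsymbol v_g,\sigma^2\mathrm{Id})$, independently across gates. Denote the joint law by $\rho_{\boldsymbol v}$. Then

$$
\operatorname{KL}(\rho_{\boldsymbol v}\|\rho_{\boldsymbol 0})\le D_{\boldsymbol j}:=\sum_{g\text{ coarse}}\frac{a_g^2}{2\sigma_{g,j_g}^2}.
$$

Set

$$
P_{ig}=\mathbb E_\xi\,d_{g,j_g}\Big(c_{ig}+\langle\boldsymbol\theta_g,\boldsymbol z_{ig}\rangle+\sigma\sqrt{1-\|\boldsymbol z_{ig}\|^2}\,\xi\Big)\in[0,1].
$$

For each fixed $\boldsymbol s$, its mean over $\boldsymbol\theta_g$ is $\mathcal G_\sigma d_{g,j_g}(u_{ig})$. For gates with $a_g=0$, set $P_{ig}=p_g(c_{ig})$.

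For $\boldsymbol e\in\{0,1\}^F$, the numbers $\prod_{g\notin F}P_{ig}^{[s_g]}$ form a probability distribution $\mu_{i,\boldsymbol\theta,\boldsymbol e}$ on $\{\boldsymbol s:\boldsymbol s_F=\boldsymbol e\}$. It is the law of a run whose fine gates are clamped to $\boldsymbol e$, and it does not depend on $\boldsymbol v_F$. By independence of the $\boldsymbol\theta_g$, we have $h_i^{\boldsymbol j}(\boldsymbol v)=\mathbb E_{\boldsymbol\theta\sim\rho_{\boldsymbol v}}H_i(\boldsymbol\theta,\boldsymbol v_F)$, where

$$
H_i(\boldsymbol\theta,\boldsymbol v_F)=\sum_{\boldsymbol e\in\{0,1\}^F}\mathbb E_{\boldsymbol s\sim\mu_{i,\boldsymbol\theta,\boldsymbol e}}\Big[\ell_i(\boldsymbol s)\prod_{g\in F}r_g^{[e_g]}(u_{ig})\Big].
$$

Since $|r_g^{[e]}|\le2$, we have $|H_i|\le4^k$. Define

$$
Z(\boldsymbol\theta,\boldsymbol\epsilon)=\sup_{\boldsymbol v_F}\sum_i\epsilon_iH_i(\boldsymbol\theta,\boldsymbol v_F),\qquad
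\bar Z(\boldsymbol\theta)=\mathbb E_{\boldsymbol\epsilon}Z(\boldsymbol\theta,\boldsymbol\epsilon).
$$

**Step 3: fine gates.** We claim that for every $\boldsymbol\theta$,

$$
\bar Z(\boldsymbol\theta)\le4\Lambda\,16^k\,n\,\omega^{\bar\alpha}. \tag{11}
$$

If $k=0$, then $\bar Z=0$. Otherwise, move the sum over $\boldsymbol e$ and the expectations over $\boldsymbol s$ outside the supremum, which can only increase it. With $\boldsymbol e$ and one history per example fixed, it remains to bound $\mathbb E\sup_{\boldsymbol v_F}\sum_i\epsilon_i\Phi_i(\boldsymbol y_i)$, where

$$
y_{ig}=\frac{\langle\boldsymbol v_g,\boldsymbol z_{ig}\rangle}{\sigma_g^*},\qquad
\Phi_i(\boldsymbol y)=\ell_i\prod_{g\in F}r_g^{[e_g]}(c_{ig}+\sigma_g^*y_g).
$$

By Lemma 1, $|\Phi_i(\boldsymbol y)-\Phi_i(\boldsymbol y')|\le M\|\boldsymbol y-\boldsymbol y'\|^{\bar\alpha}$ with $M=2^{k+1}k$. The function

$$
\tilde\Phi_i(\boldsymbol y)=\inf_{\boldsymbol y'}\big\{\Phi_i(\boldsymbol y')+M\omega^{\bar\alpha-1}\|\boldsymbol y-\boldsymbol y'\|\big\}
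$$

is $M\omega^{\bar\alpha-1}$-Lipschitz. It is within $M\omega^{\bar\alpha}$ of $\Phi_i$, because $x^{\bar\alpha}\le\omega^{\bar\alpha}+\omega^{\bar\alpha-1}x$ for $x\ge0$. By Eq. (10),

$$
\mathbb E\sup_{\boldsymbol v_F}\sum_{i,g}\epsilon_{ig}y_{ig}
=\sum_{g\in F}\frac{a_g}{\sigma_g^*}\,\mathbb E\Big\|\sum_i\epsilon_{ig}\boldsymbol z_{ig}\Big\|
\le k\Lambda A\sqrt n=k\Lambda n\omega .
$$

Applying (F1) to the $\tilde\Phi_i$ and summing over $\boldsymbol e$ gives

$$
\bar Z\le2^kM(1+\sqrt2k\Lambda)\,n\omega^{\bar\alpha}\le4\Lambda k^24^kn\omega^{\bar\alpha}.
$$

Eq. (11) follows from $k^2\le4^k$.

**Step 4: change of measure.** For every $\boldsymbol v$ and $\eta>0$, (F3) gives

$$
\sum_i\epsilon_ih_i^{\boldsymbol j}(\boldsymbol v)\le\mathbb E_{\rho_{\boldsymbol v}}Z
\le\sup_{\boldsymbol\theta}\bar Z+\frac{D_{\boldsymbol j}+\ln\mathbb E_{\rho_{\boldsymbol0}}e^{\eta(Z-\bar Z)}}{\eta}.
$$

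The right side does not depend on $\boldsymbol v$. By Jensen's inequality and (F2), the mean of the logarithm over $\boldsymbol\epsilon$ is at most $\eta^2n16^k/2$. Optimizing over $\eta$ yields

$$
\mathbb E_{\boldsymbol\epsilon}\sup_{\boldsymbol v}\sum_i\epsilon_ih_i^{\boldsymbol j}(\boldsymbol v)\le4\Lambda16^kn\omega^{\bar\alpha}+4^k\sqrt{2nD_{\boldsymbol j}}. \tag{12}
$$

**Step 5: averaging over levels.** By Eq. (10),

$$
\mathbb E\,16^k=\prod_g(1+15\cdot2^{-J_g})\le e^{15}.
$$

Since $\sigma_{g,J_g-\nu}=\sigma_g^*2^{\nu/\alpha}/\sqrt{\nu+1}$, we also have

$$
2\,\mathbb ED_{\boldsymbol j}\le\Lambda^2A^2V,\qquad\text{where}\qquad
V=\sum_g2^{-J_g}\sum_{\nu=0}^{J_g-1}(\nu+1)\,2^{\nu(1-2/\alpha)}.
$$

If $\alpha<2$, then $V\le(1-2^{1-2/\alpha})^{-2}$.

If $\alpha=2$, then $V\le\sum_g2^{-J_g}J_g^2$. The gates with $J_g\le2\log_2m$ contribute at most $4(\log_2m)^2$ in total. Each other gate contributes at most $5/m$, because $J^22^{-J/2}\le5$. So $V\le4(\log_2m)^2+5$.

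Average Eq. (12), apply the Cauchy–Schwarz inequality to its last term, and use $\omega\le\omega^{\bar\alpha}$. The lemma follows with the constant $4\Lambda e^{15}+\Lambda e^{15/2}\sqrt V$. $\square$

**Finishing the Proof of Theorem 1.** Order the gates $(k,t)$ as they are updated. Let $t_0$ be the last firing time of neuron $k$ before $t$, or $0$ if there is none. Eq. (3) gives $u_k(t)=c+\langle\boldsymbol w_k,\boldsymbol z\rangle$ with

$$
c=\sum_{t'=t_0+1}^t\beta^{t-t'}b_k(t'),\qquad
\boldsymbol z=\sum_{t'=t_0+1}^t\beta^{t-t'}\boldsymbol x_k(t'). \tag{13}
$$

Both depend only on the example and the earlier spikes. Replace $\boldsymbol z$ by $\boldsymbol0$ wherever $\|\boldsymbol z\|>\tau_tR_k$. This affects only histories of probability zero, so no $h_{\mathbf W}$ changes.

We obtain a circuit with

$$
p_g(x)=p(x/\kappa),\qquad c_{ig}=\kappa c,\qquad \boldsymbol z_{ig}=\frac{\boldsymbol z}{\tau_tR_k},\qquad \boldsymbol v_g=\kappa\tau_tR_k\boldsymbol w_k .
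$$

Its budgets are $a_g=\kappa\tau_tB_kR_k$, so $A=A_\alpha$. Allowing the $\boldsymbol v_g$ to vary independently across time only enlarges the class, and Lemma 2 applies. $\square$

## B. Full Proofs for Theorem 2 and Proposition 1

**Lemma 3.** *Let the distribution be uniform on $d$ examples. Suppose that, for a fixed $h_0$ and $\gamma\ge0$, the class contains $h_0+\gamma\mathbf 1_Y$ for every $Y\subseteq[d]$. Then $\mathfrak R_n\ge\frac\gamma4\min\{1,\sqrt{d/n}\}$.*

*Proof.* Let $S$ be the sum of the signs attached to the copies of one given example, and let $\mu=n/d$. Then $\mathbb ES^2=\mu$ and $\mathbb ES^4\le\mu+3\mu^2$. Hölder's inequality gives

$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}}.
$$

Choose $Y$ to be the set of examples with positive sum. The term $h_0$ contributes zero on average, so $\mathfrak R_n\ge\gamma\,\mathbb E|S|/(2\mu)\ge\gamma/(2\sqrt{1+3\mu})$. $\square$

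**Finishing the Proof of Theorem 2.** Let $p(u)=\varphi(\kappa u)$, where

$$
\varphi(x)=\operatorname{clip}(x;0,1)^\alpha\quad(\alpha\le1),\qquad
\varphi(x)=\frac\alpha2\int_{-\infty}^x\big(\min\{y,2-y\}_+\big)^{\alpha-1}dy\quad(\alpha>1).
$$

The function $\varphi$ is nondecreasing and $(\alpha,1)$-smooth. It vanishes on $(-\infty,0]$ and equals $1$ on $[2,\infty)$. On $[0,1]$ it is at least $x^\alpha/2$, with equality when $\alpha>1$.

Take $d$ equally likely examples, all with label $-1$. Neuron $k$ reads $d$ disjoint blocks of $R_k^2$ input channels. On example $i$, exactly the channels of its $i$-th block spike, at every time step.

A frozen neuron whose drive is $2/\kappa$ times the number of its spiking inputs computes their OR exactly. Indeed, its potential is either $0$, or at least $2/\kappa$ and then reset. Use such neurons to relay the channels to the prescribed layers, and to collect the spikes of all prescribed neurons into one output neuron. Predict $+1$ if the output ever fires. Then $h_{\mathbf W}$ is the probability that some prescribed neuron fires.

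Write $a_g=\kappa\tau_tB_kR_k$ and $A=A_\alpha$, and assume $A>0$. Let $d\ge A^2$ and $Y\subseteq[d]$. Give neuron $k$ the weight $B_k/(R_k\sqrt d)$ on the blocks in $Y$ and zero elsewhere, which respects its budget.

Outside $Y$, no prescribed neuron fires. On $Y$, we have $\kappa u_k(t)=a_g/\sqrt d\le1$ up to the first spike. Thus $h_{\mathbf W}=\gamma\mathbf 1_Y$ with

$$
\gamma=1-\prod_g\big(1-\varphi(a_g/\sqrt d)\big)\ge1-e^{-\frac12(A/\sqrt d)^\alpha}\ge\tfrac14(A/\sqrt d)^\alpha .
$$

We apply Lemma 3 in two cases.

- If $A\ge1$, take $d=\lceil A^2\rceil\le2A^2$. This gives $\mathfrak R_n\ge\frac1{32}\min\{1,A/\sqrt n\}$, which suffices when $\alpha>1$ or $n<A^2$.
- If $\alpha\le1$ and $n\ge A^2$, take $d=n$. This gives $\mathfrak R_n\ge\frac1{16}(A/\sqrt n)^\alpha$.

The case $\alpha>1$, $A<1$ remains. Take $d=1$ and the constant drive $b_k=B_kR_k/(2A)$. Compare zero weights with weights that add the current $B_kR_k/2$. Up to the first spike, the scaled potentials are $x_g=a_g/(2A)$ and $(1+A)x_g\le1$, respectively. We have

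$$
\sum_g\varphi(x_g)=2^{-\alpha-1}\in[\tfrac18,\tfrac14]\qquad\text{and}\qquad \varphi((1+A)x_g)-\varphi(x_g)\ge A\varphi(x_g).
$$

The probability of silence is therefore at least $3/4$ under zero weights, and the second choice multiplies it by at most $e^{-A/8}$. The two losses differ by at least $A/32$, and Lemma 3 gives $\mathfrak R_n\ge A/(128\sqrt n)$. $\square$

**Finishing the Proof of Proposition 1.** For each neuron, draw an independent uniform partition of $[n]$ into $N$ blocks of size $b$. On example $i$, the neuron reads the one-hot code of the block containing $i$. Let $B_k=2/\kappa$ and $R_k=1$, so that $A_2/\sqrt n=2/\sqrt b$. The loss is $1$ if some neuron fires, and $0$ otherwise. Each neuron can stay silent or fire on exactly one block of its choice.

With probability at least $1/2$, at least $n/2$ signs are positive. Process the neurons in turn, and let each cover a block of uncovered positive examples if it has one.

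While at most $n/4$ examples are covered, at least $n/4$ positive examples are uncovered. Reveal the first $8^b$ blocks of the next partition point by point. They contain $n/8$ points, so each point is uncovered and positive with conditional probability at least $1/8$. The neuron thus succeeds with probability at least $1-(1-8^{-b})^{8^b}>1/2$.

By comparison with a $\operatorname{Binomial}(N,1/2)$ variable, at least $n/4$ examples end up covered with probability at least $1/2$. The supremum over weights is always nonnegative. Hence the mean of $\widehat{\mathfrak R}_n$ over the partitions is at least $1/16$, and some choice of partitions attains this value or more. $\square$

## C. Full Proofs for Theorem 3 and Corollary 1

We dominate the spikes by a random mask whose law depends on neither the weights nor the example.

**The Mask.** Let $S_0(t)=C_X^2$. For $l\ge1$, let $S_l(t)$ be the number of open gates of layer $l$ at time $t$. Put

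$$
\rho_l(t)=\sum_{t'\le t}\beta^{t-t'}\sqrt{S_l(t')}.
$$

Given the masks of the earlier layers, open the gates $g=(l,k,t)$ of layer $l$ independently, with probabilities

$$
q_g=\min\{\bar p,e_g^\alpha\},\qquad\text{where}\qquad e_g=2\kappa B_k^l\rho_{l-1}(t).
$$

If only open gates have fired, Eq. (13) gives $\|\boldsymbol z\|\le\rho_{l-1}(t)$, and hence $|\kappa u_g|\le e_g/2$.

**The Masked Circuit.** Write $f(x)=p(x/\kappa)$. Since $0$ is a minimum of $f$, we have $f(x)\le|x|^\alpha$. When $\alpha>1$, we also have $|f'(x)|\le|x|^{\alpha-1}$.

For an open gate, define $\psi_g$ by $\psi_g(0)=0$ and $\psi_g'(x)=\operatorname{clip}(2-2|x|/e_g;0,1)$. This map is the identity on $[-e_g/2,e_g/2]$ and is bounded by $e_g$. Hence $f\circ\psi_g\le q_g$. If $\alpha=1$, then $f\circ\psi_g$ is $1$-Lipschitz. If $\alpha>1$, then

$$
|(f\circ\psi_g)'(x)-(f\circ\psi_g)'(y)|\le|x-y|^{\alpha-1}+e_g^{\alpha-1}\Big(\frac{2|x-y|}{e_g}\Big)^{\alpha-1}\le3|x-y|^{\alpha-1}.
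$$

Thus $f\circ\psi_g/q_g$ is $(\alpha,(3/q_g)^{1/\alpha})$-smooth.

Let closed gates be silent, and let open gates fire with probability $f(\psi_g(\kappa u_g))/q_g$. Reveal masks and spikes gate by gate, one layer after another. Given everything revealed earlier, gate $g$ fires with probability $p(u_g)$. So the spikes have their original law.

Given the whole mask, we have a circuit, normalized as in the proof of Theorem 1. Closed gates have budget $0$. Open gates have budget $a_g=(3/q_g)^{1/\alpha}e_g/2$, so that $a_g^\alpha\le2e_g^\alpha/q_g$. For $l\ge1$, define

$$
Y_l=\sum_{g\text{ open in layer }l}\frac{e_g^\alpha}{q_g},\qquad
Q_l=\sum_{g\text{ in layer }l}e_g^\alpha,\qquad
S_l=\sum_tS_l(t).
$$

If $S_L=0$, the output is silent and the loss does not depend on the weights. Lemma 2 and convexity therefore give

$$
\widehat{\mathfrak R}_n(\mathcal H)\le\frac{2K_\alpha}{\sqrt n}\,\mathbb E\Big[\Big(\sum_lY_l\Big)^{1/\alpha}\mathbf 1\{S_L\ge1\}\Big]. \tag{14}
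$$

**Finishing the Proof of Theorem 3(i).** We show by induction that $\mathbb ES_l(t)\le r_l^2$ for all $t$. This holds for $l=0$. If it holds for $l-1$, then Minkowski's inequality in $L^2$ and $\alpha\le2$ give $\mathbb E\rho_{l-1}(t)^\alpha\le(\tau r_{l-1})^\alpha$. Hence

$$
\mathbb E\sum_ke_{(l,k,t)}^\alpha\le(\lambda_lr_{l-1})^\alpha .
$$

Together with $q_g\le\bar p$, this gives $\mathbb ES_l(t)\le r_l^2$. It also gives $\mathbb EY_l\le\mathbb EQ_l\le T(\lambda_lr_{l-1})^\alpha$. Jensen's inequality in Eq. (14) proves (i). $\square$

**Finishing the Proof of Theorem 3(ii).** Young's convolution inequality gives

$$
\sum_t\rho_l(t)^\alpha\le\tau^\alpha\sum_tS_l(t)^{\alpha/2}\le\tau^\alpha S_l .
$$

The last step uses that $S_l(t)$ is an integer for $l\ge1$, and the definition $S_0=TC_X^\alpha$ for $l=0$. Thus $Q_l\le\lambda_l^\alpha S_{l-1}$.

Given the earlier layers, $S_l$ has mean at most $Q_l$. By independence within the layer, both $S_l^2$ and $Y_lS_l$ have conditional mean at most $Q_l+Q_l^2$.

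Put $m_l=S_0\prod_{l'\le l}\lambda_{l'}^\alpha$. As all $\lambda_l\le1$, induction gives

$$
\mathbb ES_l\le m_l,\qquad \mathbb ES_l^2\le m_l(l+S_0),\qquad \mathbb E[Y_lS_l]\le m_l(l+S_0).
$$

Conditioning through the later layers gives $\mathbb E[Y_lS_L]\le m_L(L+S_0)$. Bound the indicator in Eq. (14) by $S_L$. By Hölder's inequality, the expectation there is at most

$$
\Big(\sum_l\mathbb E[Y_lS_L]\Big)^{1/\alpha}(\mathbb ES_L)^{1-1/\alpha}\le m_L\big(L(L+S_0)\big)^{1/\alpha}.\qquad\square
$$

**Finishing the Proof of Corollary 1.** Relabeling a hidden layer changes neither the law of the output nor the row norms of the next layer. So we may assume that the row norms decrease within each layer. Then $\|\boldsymbol w_k^l\|\le C_lk^{-1/\alpha}$, and these budgets prove the first claim.

For the second claim, fix a layer and put $D=\lfloor\log_2N_l\rfloor+1$. For $0\le i<D$, let

$$
n_i=\big\lceil D\,2^i\|\boldsymbol w^l_{2^i}\|^\alpha/C_l^\alpha\big\rceil .
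$$

Monotonicity gives $\sum_i2^i\|\boldsymbol w^l_{2^i}\|^\alpha\le2C_l^\alpha$, so $\sum_in_i\le3D$. There are at most $\binom{4D}{D}\le(2N_l)^4$ such profiles $(n_i)$.

For $2^i\le k<2^{i+1}$, set $(B_k^l)^\alpha=n_iC_l^\alpha/(D2^i)$. These budgets dominate the rows and satisfy $\sum_k(B_k^l)^\alpha\le3C_l^\alpha$.

The class is thus contained in a union of $U\le\prod_l(2N_l)^4$ classes, each covered by Theorem 3 with $3C_l$ in place of $C_l$. By (F2) and the maximal inequality for sub-Gaussian variables, taking the union adds at most $\sqrt{2\ln U/n}$. $\square$

## D. Full Proofs for Proposition 2 and Theorem 4

**Finishing the Proof of Proposition 2.** Let $\boldsymbol e_0,\dots,\boldsymbol e_n$ be the coordinate vectors. Take the input uniform on $\{\boldsymbol e_0+\boldsymbol e_i:i\in[n]\}$, and let the loss be $1$ exactly when the neuron fires. For $Y\subseteq[n]$ and $\eta=u_\theta/\sqrt n$, put

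$$
\boldsymbol w=(u_\theta-\eta)\boldsymbol e_0+\eta\sum_{i\in Y}\boldsymbol e_i .
$$

Then $\|\boldsymbol w\|^2\le2u_\theta^2$. The potential is $u_\theta$ on $Y$ and $u_\theta-\eta$ elsewhere, so $h_{\boldsymbol w}=p_\theta\mathbf 1_Y$. Apply Lemma 3 with $d=n$. $\square$

**Finishing the Proof of Theorem 4.** Build the circuit in the proof of Theorem 1 with $\tilde p$ in place of $p$, again replacing $\boldsymbol z$ by $\boldsymbol0$ where $\|\boldsymbol z\|>\tau_tR_k$. After each gate, insert an alarm gate with the same potential and the excitation function $\chi$. No other gate reads the alarms.

Let the new loss be $1$ if an alarm fires or some $\|\boldsymbol x_k(t)\|$ exceeds $R_k$, and let it be $\mathscr L$ otherwise. Denote its mean by $h^+_{\mathbf W}$.

On rasters that respect all the $R_k$, no potential has been altered. Moreover, $\tilde p^{[s]}(1-\chi)=p^{[s]}(1-\chi)$ everywhere. Expanding as in Eq. (9), we obtain

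$$
1-h^+_{\mathbf W}=\mathbb E\Big[(1-\mathscr L)\,\mathbf 1\{\|\boldsymbol x_k(t)\|\le R_k\text{ for all }k,t\}\prod_{k,t}\big(1-\chi(u_k(t))\big)\Big],
$$

where the expectation is over the original network. Consequently,

$$
h_{\mathbf W}\le h^+_{\mathbf W}\le h_{\mathbf W}+\Pr(\text{the run is irregular}).
$$

The new circuit has $2NT$ gates and $A=2^{1/\alpha}A_\alpha\le2A_\alpha$. Apply Lemma 2 and Eq. (4) to the class $\{h^+_{\mathbf W}\}$. $\square$
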